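# Bayesian Realizations of Qualitative Possibilistic Mixed-Observable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The belief update of a qualitative possibilistic MOMDP can ignore weak observations and reverse itself after a single strong one. This behavior has been offered as the reason why possibilistic robots sometimes outperform Bayesian ones. We ask how many hidden states a Bayesian agent needs in order to behave in the same way. For $h$ possibilistic hidden states and a scale with $k+1\geqslant 3$ degrees, the worst-case answer is $\Theta(k3^h)$. With that many states, Bayes' rule reproduces every possibility degree exactly, as the posterior probability that a random set covers a state. Up to a constant factor, as many are needed just to recognize the entirely possible states, even with arbitrary real parameters and arbitrarily small decision margins. If a finite horizon is fixed in advance, the base of the exponential drops from 3 to 2. For a target recognition problem, $h$ states suffice for each finite horizon, whereas the infinite horizon requires $2^{h-4}$.

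## 1 INTRODUCTION

An agent that cannot see the state of its environment summarizes its past by a belief. In a probabilistic POMDP this belief is revised by Bayes' rule. In Sabbadin's $\pi$-POMDPs [10] it takes values in a finite ordinal scale and is revised by min-based conditioning. Drougard, Farges, Teichteil-Königsbuch and Dubois [4] introduced the mixed-observable version ($\pi$-MOMDP), in which the belief bears only on the hidden part of the state.

Consider their robot, which has to identify a target with a sensor that is misleading at long range. It does better than a probabilistic robot, and the authors attribute this to two abilities that the probabilistic update lacks: it disregards an observation less reliable than an earlier one, and it can switch at once to the opposite belief. Both robots, however, were given the same hidden states. A Bayesian agent could also entertain hypotheses about which observations deserve trust. How large must its hidden state space be before it behaves like the possibilistic agent?

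One can always use the possibilistic belief itself as a hidden state. With $h$ hidden states and degrees $0,\ldots,k$, this takes $(k+1)^h-k^h$ states. We know of no better bound in the literature, and of no lower bound. A possibility distribution is classically the coverage function of a nested random set [11], but Dempster's conditioning of that set gives the product-based rule rather than the min-based one. The min-based rule is not even coherent, in general, as a rule for upper probabilities [12]. Bayesian readings of set-valued filters and of controllers are developed in [6, 1], which do not address graded min-based conditioning.

Our first contribution is a Bayesian model with fewer than $k3^h$ hidden states whose posterior gives the possibilistic belief exactly, after every history.

Our second and main contribution is a matching lower bound, which holds even if the Bayesian agent only has to recognize which states are entirely possible. This is a lower bound on probabilistic automata [9] whose cutpoint need not be isolated. The usual tool for such bounds is the sign-rank of a finite matrix of prefixes and suffixes [8], as in the recent work [3]. That tool cannot give the result here. We show instead that counting modulo 3 for an unlimited time forces an exact algebraic structure on the model, although only the signs of its outputs are prescribed.

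Finally, we show that the infinite horizon is responsible for the base 3. For finite horizons the correct base is 2, and on a target recognition problem the two regimes are exponentially far apart.

## 2 BACKGROUND

### 2.1 The possibilistic belief update

The scale is $\mathcal L=\{0,\ldots,k\}$ with $k\geqslant2$. The state space of a $\pi$-MOMDP is $\mathcal S_v\times H$, where $\mathcal S_v$ is visible, $H$ is hidden and $\#H=h$. A *belief* is a map $\beta:H\to\mathcal L$ with maximum $k$. A state of degree $k$ is *entirely possible*.

One stage of the process produces an *event* $e=(s_v,a,s_v',o')$, made of the visible state, the action, the next visible state and an observation $o'\in\mathcal O_h$. Set

$$T_e(s,s')=\min\{\pi(s_v',s'\mid s_v,s,a),\ \pi(o'\mid s_v',s',a)\},$$

$$\tilde\beta(s')=\max_{s\in H}\min\{\beta(s),T_e(s,s')\},\qquad \ell=\max_{s'\in H}\tilde\beta(s').$$

The event is *possible* from $\beta$ if $\ell>0$. The new belief $\beta\cdot e$ is then obtained from $\tilde\beta$ by raising to $k$ the entries equal to $\ell$ [4, Theorem 2]. A *history* is a word $w$ of successive possible events from the initial visible state and belief $\beta_0$. We write $\beta_w=\beta_0\cdot w$.

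Define the *cuts* of a belief and the images of a set $X\subseteq H$ by

$$C_m=\{s\mid\beta(s)\geqslant m\},\qquad R_m(X)=\{s'\mid\exists s\in X,\ T_e(s,s')\geqslant m\}.$$

**Lemma 1.** *The degree $\ell$ is the largest $m$ such that $R_m(C_m)\neq\emptyset$. The cuts of $\beta\cdot e$ are $C'_m=R_m(C_m)$ for $m\leqslant\ell$, and $C'_m=C'_\ell$ for $m>\ell$.*

*Proof.* We have $\tilde\beta(s')\geqslant m$ exactly when $s'\in R_m(C_m)$. Raising the entries equal to $\ell$ leaves the cuts up to $\ell$ unchanged, and makes each higher cut equal to the cut at $\ell$. □

As long as $R_m(C_m)\neq\emptyset$, the pair $(C_m,C_{m+1})$ therefore evolves on its own. The *lower cut* becomes $R_m(C_m)$. The *upper cut* becomes $R_{m+1}(C_{m+1})$, unless this set is empty, in which case it is *reset* to the new lower cut. This mechanism is that of Miyano and Hayashi's breakpoint construction [7]. The $3^h$ states of that construction are known to be necessary, up to a constant factor, for nondeterministic Büchi automata [2], which is a different setting from ours.

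### 2.2 Bayesian models

A *Bayesian model* for a $\pi$-MOMDP has the same visible states, actions and observations. It has its own finite set $\mathcal Q$ of hidden states, a prior $b_0$ and a kernel $Pr(s_v',o',q'\mid s_v,q,a)$. We allow one extra observation $\bot$, which occurs in no history and receives any unused probability. The *size* of the model is $\#\mathcal Q$.

Each event defines a matrix $M_e(q,q')=Pr(s_v',o',q'\mid s_v,q,a)$, and $M_w$ denotes the product along a word. We require $b_0M_w\neq0$ for all histories. The posterior $b_w$ is this row vector, normalized.

The model *reproduces* the $\pi$-MOMDP if there are payoffs $r_s:\mathcal Q\to\mathbb R$ such that $\mathbb E_{b_w}[r_s]=\beta_w(s)/k$ for every $s\in H$ and every history $w$. It *imitates* the $\pi$-MOMDP if there are payoffs such that, for every $s$ and $w$,

$$\mathbb E_{b_w}[r_s]>0\iff\beta_w(s)=k. \tag{1}$$

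Thus the Bayesian agent strictly prefers declaring $s$ to abstaining exactly when $s$ is entirely possible. Reproduction implies imitation, by subtracting $1-\frac1{2k}$ from the payoffs. Imitation *up to horizon $p$* requires (1) only for histories of length at most $p$. Some restriction on how the posterior is read, here through expected payoffs, is necessary because one real number can encode a whole history.

## 3 A Bayesian model over pairs of cuts

The update is not a linear function of the belief. It becomes linear when the belief is represented by its $k$ pairs of consecutive cuts.

**Theorem 1.** *Every $\pi$-MOMDP is reproduced by a Bayesian model of size $k(3^h-2^h)$. Its hidden states are the triples $(m,B,A)$ with $0\leqslant m<k$ and $\emptyset\neq A\subseteq B\subseteq H$. For every history $w$,*

$$Pr(s\in A\mid w)=\beta_w(s)/k.$$

*Proof.* Given an event and a triple $(m,B,A)$, let $B'=R_m(B)$ and $A'=R_{m+1}(A)\subseteq B'$. The successors of the triple are:

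- the single triple $(m,B',A')$, if $A'\neq\emptyset$;
- all triples $(j,B',B')$ with $m\leqslant j<k$, if $A'=\emptyset\neq B'$;
- none, if $B'=\emptyset$.

Let $M_e(q,q')=1/(k\,\#\mathcal S_v\,\#\mathcal O_h)$ if $q'$ is a successor of $q$, and $0$ otherwise. For given $(s_v,q,a)$ these numbers sum to at most 1, and the remainder goes to $\bot$.

We claim that the posterior is always uniform on the $k$ triples $(m,C_m,C_{m+1})$ of the current belief. Choose the prior in this way, and consider a possible event of degree $\ell$. By Lemma 1:

- a triple with $m<\ell$ has the single successor $(m,C'_m,C'_{m+1})$;
- if $\ell<k$, the triple with $m=\ell$ has the successors $(j,C'_\ell,C'_\ell)=(j,C'_j,C'_{j+1})$ for $\ell\leqslant j<k$;
- a triple with $m>\ell$ has no successor.

Each triple of the new belief is obtained exactly once and with the same weight, which proves the claim. Finally, $s$ belongs to exactly $\beta_w(s)$ of the sets $C_1,\ldots,C_k$. □

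Any policy of the $\pi$-MOMDP can thus be executed from this posterior, and it then gathers the same rewards in any environment.

## 4 The number of hidden states

### 4.1 The infinite horizon case

The lower bound uses beliefs that behave like a clock with four positions, and tests that can set the clock back. All words below lead from the initial visible state to itself.

Consider words $\rho_m$, $x_{m,i}$ and $y_{m,i}$, for *levels* $1\leqslant m\leqslant K$ and indices $1\leqslant i\leqslant N$. Let $G_m$ be the monoid generated by the words $\rho_j$ and $x_{j,i}\,y_{j',i'}$ with $j,j'\geqslant m$. Suppose that for each $m$ there are four disjoint sets of beliefs, called *phases* $1,2,3,4$, with $\beta_0$ in phase 4. Suppose also that each generator of $G_m$ is possible from these beliefs and maps each phase into a phase. We call this a *clock system* of depth $K$ and width $N$ if, for each $m$:

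- **(C1)** $\rho_m$ acts on the phases as $4\to3\to2\to1\to4$.
- **(C2)** Each $x_{m,i}\,y_{m,i}$ sends phase 4 to phase 3 and fixes the others.
- **(C3)** Each $x_{m,i'}\,y_{m,i}$ with $i'<i$ fixes all phases. So does each generator that involves a level greater than $m$.
- **(C4)** There are a state $s^*$ and a word $\sigma_m$, possible from all phases, such that for $\beta$ in a phase, $(\beta\cdot\sigma_m)(s^*)=k$ exactly when that phase is 4.

**Theorem 2.** *If a $\pi$-MOMDP has a clock system of depth $K$ and width $N$, then every Bayesian model that imitates it has size at least $KN/2$.*

*Proof.* See Appendix A. □

To apply this theorem, note that any finite family of matrices $T:H\times H\to\mathcal L$ occurs in a $\pi$-MOMDP with one action and one observation. Take an initial visible state, and one more visible state for each matrix. From the initial visible state and hidden state $s$, the system stays where it is with degree $k$, or moves to $(T,s')$ with degree $T(s,s')$. From there it returns to the initial visible state, keeping its hidden state. Such a round trip updates the belief by $T$, and we call it a *letter*.

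**Theorem 3.** *For all $k\geqslant2$ and $h\geqslant7$, there is a $\pi$-MOMDP with $h$ hidden states, $O(kh)$ visible states and one action, such that every Bayesian model that imitates it has size at least $\frac12(k-1)3^{h-6}$.*

*Proof.* Let $H=\{c_1,\ldots,c_5,f\}\cup D$ with $\#D=h-6$, and let $P_i=\{c_1,\ldots,c_i\}$. The initial belief is $k$ on $P_4$ and $0$ elsewhere. For $1\leqslant m\leqslant k-1$, phase $i$ of level $m$ consists of the beliefs with $C_m=P_4$ and $C_{m+1}=P_i$.

We use three kinds of letters, whose unspecified entries are $0$:

- $\mathrm{copy}_j(s,s')$ has $k$ on the diagonal and $j$ at $(s,s')$;
- $\mathrm{cap}_j(X)$ is diagonal, with $j$ on $X$ and $k$ elsewhere;
- $\rho_m$ has $m$ on the diagonal and $k$ at $(c_i,c_{i-1})$ for $i=2,3,4$.

The letter $\rho_m$ preserves the lower cut $P_4$. It sends the upper cut $P_i$ to $P_{i-1}$, with a reset to $P_4$ when $i=1$. This is (C1). For $j>m$, the letter $\rho_j$ preserves both cuts. The letter $\sigma_m=\mathrm{cap}_{m+1}(H)$ makes $C_{m+1}$ the set of entirely possible states, so (C4) holds with $s^*=c_4$.

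For $A\subseteq B\subseteq D$, the word $x_m(A,B)$ consists of $\mathrm{copy}_k(c_4,s)$ for $s\in A$, followed by $\mathrm{copy}_m(c_4,s)$ for $s\in B\cup\{c_5\}$. For $A'\subseteq B'\subseteq D$, the word $y_m(A',B')$ has three parts:

1. $\mathrm{copy}_k(s,c_5)$ for $s\in D\setminus A'$, then $\mathrm{copy}_k(s,f)$ for $s\in D\setminus B'$, then $\mathrm{cap}_0(D)$;
2. $\mathrm{cap}_m(\{c_i,f\})$ for $i=1,2,3,4$ in this order, then $\mathrm{cap}_m(\{c_5\})$;
3. $\mathrm{cap}_m(\{c_4\})$, $\mathrm{copy}_k(c_5,c_4)$, $\mathrm{copy}_k(f,c_4)$, $\mathrm{cap}_0(\{c_5,f\})$.

Altogether $O(kh)$ letters are used.

Follow the pair $(C_m,C_{m+1})$ along $x_m(A,B)\,y_m(A',B')$. The lower cut always contains $P_4$, so every letter is possible, and it ends equal to $P_4$. During part 2 it equals a fixed set $B^*$, which is $P_5$ if $B\subseteq B'$ and $P_5\cup\{f\}$ otherwise. There are three cases for the upper cut.

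*Phase $i\leqslant3$.* The upper cut is still $P_i$ after part 1. The $i$-th letter of part 2 empties it and resets it to $B^*$. The remaining letters of part 2 remove $c_{i+1},\ldots,c_5$ and $f$. This leaves $P_i$, which part 3 preserves.

*Phase 4 and $A\not\subseteq A'$.* After part 1 the upper cut contains $c_5$. It is reset to $B^*$ by the fifth letter of part 2. Part 3 removes $c_4$ and restores it from $c_5$, and the result is $P_4$.

*Phase 4 and $A\subseteq A'$.* After part 1 the upper cut does not contain $c_5$. It is reset to $B^*$ by the fourth letter of part 2, and the fifth removes $c_5$. Part 3 removes $c_4$ and restores it exactly when $f\in B^*$. The result is $P_3$ if $B\subseteq B'$, and $P_4$ otherwise.

So the word sends phase 4 to phase 3 if $A\subseteq A'$ and $B\subseteq B'$, and in all other cases the phase is unchanged. Number the $3^{h-6}$ pairs $(A,B)$ by non-increasing $\#A+\#B$. This gives (C2) and the first part of (C3).

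It remains to consider $x_jy_{j'}$ with $j,j'\geqslant m$, not both equal to $m$. The lower cut behaves as before. If $j'>m$, the caps of degree $j'$ affect neither cut. Nothing is then added to or removed from an upper cut $P_i$ with $i\leqslant3$, and whatever is added to $P_4$ is erased by the caps of degree $0$. If $j'=m<j$, phases $1,2,3$ are fixed as in the first case. In phase 4, the word $x_j$ puts $c_5$ in the upper cut, so the argument of the second case applies.

We have a clock system of depth $k-1$ and width $3^{h-6}$, and Theorem 2 concludes. □

By Theorems 1 and 3, the worst-case size is $\Theta(k3^h)$ for both reproduction and imitation, with constants independent of $k$ and $h$.

### 4.2 The finite horizon case

When the horizon is known, the Bayesian agent can keep a single element of the upper cut and treat resets as very unlikely accidents. Its probabilities then depend on the horizon, but its size does not.

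**Theorem 4.** *For every $p$, every $\pi$-MOMDP is imitated up to horizon $p$ by a Bayesian model of size $(k-1)h2^{h-1}$. For all $k\geqslant2$ and $h\geqslant5$, some $\pi$-MOMDP requires size at least $2^{h-4}$ when $p$ is large enough.*

*Proof.* The upper bound is proved in Appendix B.

For the lower bound, take $H=P_4\cup D$ with $\#D=h-4$, and the same initial belief and kinds of letters as above. For $B\subseteq D$, let $w_B$ consist of $\mathrm{copy}_1(c_4,s)$ for $s\in B$. It leads to $C_1=P_4\cup B$ and $C_2=P_4$. Among beliefs with this lower cut, let phase $i$ mean $C_2=P_i$. The word $\rho=\rho_1\,\mathrm{cap}_1(D)$ rotates these phases as in (C1).

For $B'\subseteq D$, let $g(B')$ consist of $\mathrm{cap}_1(\{c_i\}\cup D)$ for $i=1,\ldots,4$, then $\mathrm{cap}_1(\{c_4\})$, then $\mathrm{copy}_k(s,c_4)$ for $s\in D\setminus B'$, then $\mathrm{cap}_1(D)$. As before, it fixes phases $1,2,3$. In phase 4, its fourth letter resets the upper cut to $P_4\cup B$, so the final phase is 3 if $B\subseteq B'$ and 4 otherwise.

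Hence $(g(B')\rho)^4$ acts on phases $1,2,4$ as the cycle $4\to2\to1\to4$ if $B\subseteq B'$, and as the identity otherwise. The inclusion matrix of the subsets of $D$ is unitriangular, hence invertible modulo 3. For any family $\mathcal F$ of subsets of $D$, some product of these words, followed by $\mathrm{cap}_2(H)$, therefore makes $c_4$ entirely possible after $w_B$ exactly when $B\in\mathcal F$.

Let $p$ exceed the lengths of all these histories. By (1), each $\mathcal F$ gives a linear form that is positive on $b_0M_{w_B}$ exactly when $B\in\mathcal F$. Suppose $\sum_B\lambda_B\,b_0M_{w_B}=0$ with some $\lambda_B>0$. The form for $\mathcal F=\{B\mid\lambda_B>0\}$ is positive on the left side, a contradiction. These $2^{h-4}$ vectors are thus linearly independent. □

## 5 A target recognition example

Consider a robot facing a target that has one of $h\geqslant5$ identities. The identity never changes, there is one visible state and one action, and $k=2$. The robot starts in total ignorance. An observation $o_X$ casts doubt on a set $X$ of identities: its possibility is $1$ on $X$ and $2$ elsewhere. Then $C_1=H$ at all times. The observation $o_X$ replaces $C_2$ by $C_2\setminus X$, or by $H$ if this difference is empty.

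Write $H=\{c_1,c_2,c_3\}\cup D$, fix $s^*\in D$ and let $D'=D\setminus\{s^*\}$. The available sets $X$ are the empty set, the singletons, and

$$\{c_1,s^*\},\quad\{c_1,c_2\},\quad\{c_2,c_3\},\quad D'\cup\{c_3\},\quad D. \tag{2}$$

**Theorem 5.** *For each finite horizon, this robot is imitated by a Bayesian model of size $h$. For the infinite horizon, the least size lies between $2^{h-4}$ and $2^h-1$.*

*Proof.* In the model of Appendix B, only the $h$ states $(1,H,s)$ are reachable. For the infinite horizon, $C_2$ itself can serve as hidden state.

For the lower bound we give a clock system of depth 1, whose phases are $C_2=P_1,P_2,P_3,H$. Condition (C4) holds with $s^*$ and the empty word.

Given an ordered partition $(D_1,\ldots,D_4)$ of $H$ into non-empty blocks, call $D_1\cup\dots\cup D_i$ its position $i$. If $X$ contains $D_1$ and no other block, then $o_X$ sends position $i$ to position $i-1$, modulo 4, of the partition $(D_2\setminus X,D_3\setminus X,D_4\setminus X,X)$. Omitting braces, the five sets (2) transform $(c_1,c_2,c_3,D)$ successively into

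$$(c_2,c_3,D',c_1s^*),\quad(c_3,D',s^*,c_1c_2),\quad(D',s^*,c_1,c_2c_3),\quad(s^*,c_1,c_2,D'c_3),\quad(c_1,c_2,c_3,D).$$

These five observations therefore form a word $\rho$ satisfying (C1).

For $A,A'\subseteq D$, let $x(A)$ cast doubt on the elements of $D\setminus A$ one at a time. Let $y(A')$ do so on the elements of $A'$, then on $\{c_1\}$, $\{c_2\}$, $\{c_3\}$ and $D$. The word $x(A)y(A')$ fixes phases $1,2,3$. From phase 4, it reaches $P_3\cup(A\setminus A')$ before its last four observations. It thus ends in phase 3 if $A\subseteq A'$, and in phase 4 otherwise. Numbering the sets by non-increasing size gives width $2^{h-3}$, and Theorem 2 applies. □

Consider the language of histories after which $s^*$ is entirely possible. All its finite prefix–suffix matrices have sign-rank at most $h$. Yet every probabilistic automaton recognizing it with a strict cutpoint has at least $2^{h-4}$ states, since the proof of Theorem 2 applies to arbitrary real matrices.

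## 6 Conclusion and perspectives

Qualitative conditioning can be carried out exactly by Bayes' rule on a larger hidden space, and the necessary enlargement is $\Theta(k3^h)$ in the worst case. The behavior observed in [4] is therefore available to Bayesian agents, but the possibilistic model can express it with exponentially fewer hidden states.

Several questions remain. We have not determined the constant factor, nor the dependence on $k$ for finite horizons. Our upper bounds use the extra observation $\bot$, and they do not assert that the possibilistic policy maximizes expected reward in the Bayesian model. Our lower bounds concern decisions made by comparing two expected payoffs. It would be interesting to extend them to policies described by many $\alpha$-vectors.

## A Proof of Theorem 2

Matrices act on row vectors, and $\omega=e^{2\pi i/3}$. Besides the Jordan–Hölder theorem, we use two classical results.

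- *Pringsheim's theorem* [5, Theorem IV.6]: a power series with non-negative coefficients and radius of convergence $\xi_0\in(0,\infty)$ is singular at $\xi_0$.
- *The density theorem*: the image of a complex algebra acting on a finite-dimensional semisimple module is a product of full matrix algebras, one for each isomorphism class of simple summands.

The first lemma turns a condition on signs into an exact relation.

**Lemma 2.** *Let $\Gamma$ be a monoid, $\chi:\Gamma\to\mathbb Z/3\mathbb Z$ a surjective morphism, and $\gamma\mapsto M_\gamma$ a representation by real $d\times d$ matrices. Suppose that real vectors $v,r$ satisfy*

$$vM_\gamma r>0\iff\chi(\gamma)=0.$$

*Then the $\Gamma$-module $\mathbb C^d$ has composition factors $W,W'$ such that no element of $\Gamma$ acts as zero on $W$, and there is a linear bijection $\theta:W\to W'$ with*

$$\theta(u)\gamma=\omega^{\chi(\gamma)}\theta(u\gamma)\qquad\text{for all }u\in W,\ \gamma\in\Gamma. \tag{3}$$

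*Proof.* For a module $U$, let $U^{(j)}$ be the same space with the action of each $\gamma$ multiplied by $\omega^{j\chi(\gamma)}$.

Call a composition factor *mortal* if some element of $\Gamma$ acts on it as zero. Let $z$ be a product of such elements, one for each mortal factor, with $z=1$ if there is none. Every element of $I=\Gamma z\Gamma$ acts as zero on every mortal factor, and $\chi$ is surjective on $I$. Let $U$ be the direct sum of the factors that are not mortal.

Take a finite set $\Phi\subseteq I$ containing an element $\gamma_0$ with $\chi(\gamma_0)=0$, and positive reals $(\lambda_\gamma)_{\gamma\in\Phi}$. We first show that $\sum\lambda_\gamma\gamma$ has a common eigenvalue on $U^{(1)}$ and $U^{(2)}$. Put

$$X_j=\sum_{\gamma\in\Phi}\lambda_\gamma\,\omega^{j\chi(\gamma)}M_\gamma,\qquad g(\xi)=\sum_{n\geqslant0}\xi^n\,v(X_1^n+X_2^n)r.$$

The coefficient of $\xi^n$ is a positive combination of the numbers $(\omega^{\chi(\gamma)}+\omega^{2\chi(\gamma)})\,vM_\gamma r$, where $\gamma$ ranges over products of $n$ elements of $\Phi$. The first factor is $2$ if $\chi(\gamma)=0$ and $-1$ otherwise. So all these numbers are non-negative, and the one for $\gamma_0^n$ is positive.

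Thus $g$ is a rational function with positive coefficients, and is not a polynomial. By Pringsheim's theorem it has a pole $\xi_0>0$. Then $1/\xi_0$ is an eigenvalue of $X_1$ or $X_2$. It is an eigenvalue of both, because they are complex conjugates. Being non-zero, it cannot come from a mortal factor. It is therefore a common eigenvalue on $U^{(1)}$ and $U^{(2)}$, and in particular $U\neq0$.

Now suppose that $U^{(1)}$ and $U^{(2)}$ have no isomorphic simple summands. By the density theorem, $\mathbb C[\Gamma]$ acts on $U^{(1)}\oplus U^{(2)}$ as a product of full matrix algebras. The span of $I$ gives a two-sided ideal of this product. It is non-zero in every factor, since $z$ is, so it is the whole product. Hence some complex combination $\sum_{\gamma\in\Phi}\lambda_\gamma\gamma$ with $\Phi\subseteq I$ acts as the identity on $U^{(1)}$ and as zero on $U^{(2)}$. Adding a term with coefficient zero if necessary, we may assume $\gamma_0\in\Phi$.

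The resultant of the characteristic polynomials on $U^{(1)}$ and $U^{(2)}$ is then a non-zero polynomial in $\lambda\in\mathbb C^\Phi$. By the first part it vanishes on $(0,\infty)^\Phi$, which is impossible.

So $U$ has simple summands $W,W'$ with $W^{(2)}\cong W'^{(1)}$. Equivalently $W^{(1)}\cong W'$, which is (3). □

Now fix a clock system and an imitating model of size $d$. In algebraic expressions a word stands for its matrix. Let $\mathfrak A_m$ be the complex span of $G_m$. Let $\mathfrak B_m$ be the span of the products $y\alpha x$, where $\alpha\in G_m$ and $x,y$ are test words $x_{j,i},y_{j',i'}$ of levels at least $m$. Then $\mathfrak B_m$ is closed under multiplication, and $x\mathfrak B_my\subseteq\mathfrak A_m$ for all such $x,y$. Moreover

$$\{0\}=\mathfrak B_{K+1}\subseteq\mathfrak B_K\subseteq\dots\subseteq\mathfrak B_1.$$

The next lemma shows that each level needs dimensions of its own.

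**Lemma 3.** *If $E\in\mathfrak B_{m+1}$ is idempotent, then $\mathfrak B_m$ contains an idempotent of rank at least $\operatorname{rank}E+N/2$.*

*Proof.* Write $x_i,y_i,\rho$ for the words of level $m$. Let $F$ be an idempotent of maximal rank in $(1-E)\mathfrak B_m(1-E)\subseteq\mathfrak B_m$. Since $EF=FE=0$, the matrix $E+F$ is an idempotent of rank $\operatorname{rank}E+\operatorname{rank}F$. Assume for a contradiction that $2\operatorname{rank}F<N$.

*Step 1: the complement of $E+F$ can be neglected.* Let $J=1-E-F$. The algebra $J\mathfrak B_mJ$ has no non-zero idempotent, since one could be added to $F$. All its elements are therefore nilpotent: for a non-nilpotent matrix, some polynomial in it without constant term is a non-zero idempotent.

The matrix $a=x_iJy_j$ belongs to $\mathfrak A_m$. For every $\alpha\in\mathfrak A_m$, the product $a\alpha=(x_iJ)(Jy_j\alpha)$ is nilpotent, because $(Jy_j\alpha)(x_iJ)$ is. It follows that $a$ acts as zero on every simple $\mathfrak A_m$-module. Indeed, $ua\neq0$ would give $ua\alpha=u$ for some $\alpha$. Thus

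$$x_iFy_j=x_iy_j-x_iEy_j\quad\text{on every simple }\mathfrak A_m\text{-module}. \tag{4}$$

*Step 2: on a given pair of vectors, some test can be replaced by words that fix the phases.* Let $Z\subseteq G_m$ be the monoid of words fixing all four phases of level $m$. Let $S,S'$ be any two composition factors of the $\mathfrak A_m$-module $\mathbb C^d$. We claim that

$$\text{for each }\mathbf u\in S\oplus S'\text{ there are }i\text{ and }\zeta\in\operatorname{span}Z\text{ with }\mathbf u\,x_iy_i=\mathbf u\,\zeta. \tag{5}$$

Lift the components of $\mathbf u$ to $u,u'\in\mathbb C^d$. The $N$ pairs $(ux_iF,u'x_iF)$ lie in a space of dimension $2\operatorname{rank}F<N$. For some $i$, the $i$-th pair is therefore a combination of the preceding ones, possibly empty, with coefficients $\lambda_j$. Multiply on the right by $y_i$, pass to $S\oplus S'$ and use (4):

$$\mathbf u\,x_iy_i=\mathbf u\Big(x_iEy_i+\sum_{j<i}\lambda_j\,(x_jy_i-x_jEy_i)\Big).$$

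By (C3), $x_jy_i\in Z$ for $j<i$. For every $j$, the matrix $x_jEy_i$ is a combination of products $(x_jy)\,\alpha\,(xy_i)$, where $x,y$ have levels greater than $m$ and $\alpha\in G_{m+1}$. These products also lie in $Z$ by (C3). This proves (5).

*Step 3: contradiction with Lemma 2.* Let $\tau$ be the cycle $4\to2\to1\to4$. Let $\Gamma\subseteq G_m$ consist of the words acting on phases $1,2,4$ as a power of $\tau$, and let $\chi(\gamma)$ be the exponent. Then $Z\subseteq\Gamma$ and $\chi$ vanishes on $Z$. By (C1) and (C2), each $x_iy_i\rho$ belongs to $\Gamma$ and has $\chi=1$.

A word of $\Gamma$ fixes phase 4 exactly when $\chi=0$. By (C4) and (1), Lemma 2 applies with $v=b_0$ and $r=M_{\sigma_m}r_{s^*}$. Let $W,W',\theta$ be as in that lemma. Choose $u\in W$ with $u\gamma\neq0$ for all $\gamma\in\Gamma$. This is possible because countably many proper subspaces do not cover $W$.

By the Jordan–Hölder theorem, $W$ and $W'$ are $\Gamma$-subquotients of some $\mathfrak A_m$-composition factors $S$ and $S'$. Let $\mathbf u_0\in S\oplus S'$ lift $(u,\theta(u))$. Apply (5) four times to define

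$$\mathbf u_n=\mathbf u_{n-1}\,x_{i_n}y_{i_n}\rho=\mathbf u_{n-1}\,\zeta_n\rho,\qquad n=1,\ldots,4.$$

Then $\mathbf u_0\gamma=\mathbf u_0\zeta$, where

$$\gamma=x_{i_1}y_{i_1}\rho\cdots x_{i_4}y_{i_4}\rho,\qquad\zeta=\zeta_1\rho\cdots\zeta_4\rho.$$

Here $\gamma\in\Gamma$ and $\chi(\gamma)=4\equiv1$. On the other hand $\zeta\in\operatorname{span}Z$, since four rotations fix every phase.

Passing to $W$ gives $u\gamma=u\zeta$. Passing to $W'$ and using (3) gives $\omega\,\theta(u\gamma)=\theta(u\zeta)$. Hence $u\gamma=0$, contrary to the choice of $u$. □

Start from $E=0$ and apply Lemma 3 for $m=K,\ldots,1$. This yields a $d\times d$ matrix of rank at least $KN/2$, which proves Theorem 2. □

## B Proof of the upper bound in Theorem 4

The hidden states are the triples $(m,B,s)$ with *level* $1\leqslant m\leqslant k-1$ and $s\in B\subseteq H$. There are $(k-1)h2^{h-1}$ of them. Given an event, let $B'=R_m(B)$. A triple has two kinds of moves:

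- it may *follow* to $(m,B',s')$, for any $s'\in R_{m+1}(\{s\})$;
- it may *restart* at $(j,B',s')$, for any level $j\geqslant m$ and any $s'\in B'$.

For a path, let $n_m$ count its restarts from level $m$, and let $\tau_m$ count all its moves from level $m$. Its *cost* is $(n_1,-\tau_1,\ldots,n_{k-1},-\tau_{k-1})$, and costs are ordered lexicographically. For a belief $\beta$, put

$$I_m(\beta)=\{(j,C_j,s)\mid m\leqslant j\leqslant k-1,\ s\in C_{j+1}\}.$$

**Lemma 4.** *Let $1\leqslant m\leqslant k-1$, and suppose that every event has degree $\ell\geqslant m$ when $w$ is read from $\beta$. Then some path reads $w$ from $I_m(\beta)$ and ends at level $k-1$. The final components $s$ of the cheapest such paths are exactly the entirely possible states of $\beta\cdot w$.*

*Proof.* By Lemma 1, every path from $I_m(\beta)$ satisfies $B\subseteq C_m$ at all times, with equality while it is at level $m$. Call a step *critical* if $\ell=m$. Call a path *tight* if $n_m$ equals the number of critical steps so far. At each time:

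1. no path has $n_m$ smaller than the number of critical steps so far;
2. tight paths above level $m$ satisfy $B\subseteq C_{m+1}$;
3. the components $s$ of tight paths at level $m$ form exactly $C_{m+1}$.

These statements hold initially. At a non-critical step, the new tight paths are the extensions of tight paths that do not restart from level $m$, and $C'_{m+1}=R_{m+1}(C_{m+1})$. So the statements persist. At a critical step, $R_{m+1}(C_{m+1})=\emptyset$. Tight paths above level $m$ then have no move. Those at level $m$ must restart, and they can reach every element of $C'_m=C'_{m+1}$. Since every path has $B'\subseteq C'_m$, the statements persist again.

We now use downward induction on $m$. For $m=k-1$, all paths have the same $\tau_m$, and statements 1 and 3 give the lemma.

Let $m<k-1$. If no step is critical, the induction hypothesis provides paths from $I_{m+1}(\beta)$ to level $k-1$. They have $n_m=0$, whereas a path starting at level $m$ needs a restart to leave it. The conclusion follows from the induction hypothesis.

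Otherwise let $t$ be the last critical step. By statement 1, a path that is tight at the end makes no restart from level $m$ after step $t$. If it ends at level $k-1$, it therefore has $\tau_m\leqslant t$. Equality means that it is tight at level $m$ after step $t-1$ and leaves that level at step $t$. Such prefixes exist by statement 3, and they all have the same cost. Their endpoints form exactly $I_{m+1}(\beta')$, where $\beta'$ is the belief after step $t$, because all cuts of $\beta'$ from $m$ upwards coincide. The induction hypothesis applied to $\beta'$ and the rest of $w$ concludes. □

For paths of length at most $p$, each coordinate of the cost ranges over an interval of length $p$. Weighting the coordinates by decreasing powers of $p+1$ gives an integer cost that is additive over moves and induces the same order.

Give each move the weight $\varepsilon^{\text{cost}}$, and let $M_e(q,q')$ be the total weight of the moves from $q$ to $q'$. Multiply all these matrices by one small positive constant, so that they define a kernel with remainder on $\bot$. Take the uniform prior on $I_1(\beta_0)$. By Lemma 4 with $m=1$, every history has positive probability.

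Let $r_s$ vanish below level $k-1$. At level $k-1$, let it equal $\Lambda$ on triples with last component $s$ and $-1$ on the others, where $\Lambda$ exceeds the number of paths of length at most $p$.

For a history $w$ of length at most $p$, the number $b_0M_wr_s$ is, up to a positive factor, a Laurent polynomial in $\varepsilon$. By Lemma 4, its lowest coefficient is positive if $\beta_w(s)=k$ and negative otherwise. There are finitely many such histories, so (1) holds for all of them when $\varepsilon$ is small enough. □
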